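\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\poly}{poly}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The Exact Cost Exponent of Physics-Enhanced Residual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Problem definition:} Physics-Enhanced Residual Learning (PERL) trains a neural network on the error of a physics model. Its reported savings in parameters, training steps and samples have been attributed to the smaller Lipschitz constant of that error, but only by comparing upper bounds. We ask how much a smaller Lipschitz constant really saves.

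\textbf{Methodology:} The input is a window of $d$ steps from any stationary, totally ergodic process with smooth positive densities and finite Fisher information rate. For bounded targets with Lipschitz constant $L\sqrt d$ and required accuracy $\varepsilon$, we prove that the three costs grow exponentially in $d$ with the same exponent $S(L^2/\varepsilon^2)$. Here $S$ is the largest von Neumann entropy rate of a unit-norm feature map with a given mean squared gradient. A ReLU network trained by stochastic gradient descent attains the upper bounds. The lower bounds cover all ReLU networks of subexponential depth and all learning algorithms. The upper and lower exponents differ by less than $0.02\%$ once the amplitude bound is $4\varepsilon$, and they coincide as that bound grows.

\textbf{Implications:} In this limit, every fixed reduction of the Lipschitz constant saves an exponential factor in all three resources, and we identify the factor. The result also gives the exact base of the curse of dimensionality for Lipschitz regression with dependent, non-Gaussian inputs.
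\end{abstract}

\section{Introduction}

Neural networks (NNs) for trajectory prediction usually read a window of past states and output a quantity such as the next acceleration. The input is high dimensional, its coordinates are dependent, and labeled data are limited. These conditions make it attractive to combine the network with a physics model. One approach penalizes violations of a physical law during training \citep{raissi}, and its minimax rates under imperfect physics are studied by \citet{doumeche}. Another approach, Physics-Enhanced Residual Learning (PERL), keeps the physics prediction and trains the network on what remains \citep{long}.

\citet{liang} proposed an explanation for the success of PERL. They assume that the residual has a smaller Lipschitz constant than the ground truth, and argue that three benefits follow: fewer parameters, faster convergence and fewer samples. \citet{imanov} give a related analysis for kernel methods. A smaller upper bound, however, does not show that one learning problem is easier than another. For that, a lower bound for the pure NN must exceed an upper bound for PERL.

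This comparison requires unusual precision. A physics model typically reduces the Lipschitz constant by a modest factor, which is $\sqrt2$ in the running example of \citet{liang}. An estimate of the risk up to an unspecified constant cannot detect such a change. We therefore determine the exact exponential growth rate of each cost.

\subsection{Parameter size}

In a fixed dimension $d$, the metric entropy of a Lipschitz class has order $(L/\varepsilon)^d$ \citep{kt}, and ReLU networks of about that size suffice \citep{yarotsky}. The constants in these results depend on $d$, so they do not determine the base of the exponential. \citet{hsu} determine the required width of random two-layer networks on the cube up to a constant power. Matching bounds on shallow width under product distributions appear in \citep{depth}. We obtain the exact base for deep networks as a functional of the input law.

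\subsection{Convergence rate}

\citet{liang} use the convex optimization bound of \citet{zinkevich}, in which the Lipschitz constant is taken with respect to the parameters. The constant that physics reduces is taken with respect to the input. We connect the two by constructing features whose number and mean squared norm are controlled by the input Lipschitz constant. Stochastic gradient descent (SGD) on these features attains the optimal exponent.

\subsection{Error bound}

The minimax rate for Lipschitz regression in fixed dimension is due to \citet{stone}. Exact constants are classical for ellipsoids \citep{pinsker}, but a Lipschitz class is not an ellipsoid. The closest earlier work is that of \citet{bk}. For log-concave inputs with a Gaussian rate of polynomial approximation, they find the minimax risk up to constant factors when $\log n$ is at most a power of $d$, about $\sqrt d\log d$ for product measures. \citet{adcock} and \citet{liu} study rates for infinite product measures. We treat exponential sample sizes and obtain the sharp constant, without independence or log-concavity.

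\medskip
In summary, one function $S$ governs all three costs. The lower bounds come from random fields built from tensor powers of a feature map. The upper bounds come from eigenfunctions of a Schr\"odinger operator with an optimized potential, and convex duality shows that the two constructions meet. Three ideas are borrowed. The von Neumann entropy of a feature covariance is studied by \citet{bach}, typical subspaces of tensor powers are due to \citet{schumacher}, and the duality between densities and potentials comes from density functional theory \citep{mermin,lieb}.

Section~\ref{sec:setting} gives the setting and Section~\ref{sec:theory} states the results. Section~\ref{sec:eval} evaluates the exponent, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Methodology Review}\label{sec:setting}

Table~\ref{tab:notation} lists the main symbols. Logarithms are natural, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$.

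\begin{table}[ht]
\centering
\caption{Notation List}\label{tab:notation}
\begin{tabular}{ll}
\toprule
$Q=[0,1]^q$ & State space for one time step; $q$ is fixed\\
$s=(X_1,\dots,X_d)$ & Input window, with law $\mu_d$ and density $p_d$\\
$g,\ f^{\rm Phy},\ r=g-f^{\rm Phy}$ & Ground truth, physics model and residual\\
$L,\ B,\ \varepsilon$ & Normalized Lipschitz constant, amplitude bound and accuracy\\
$h_k,\ J_k$ & Differential entropy and Fisher information of $\mu_k$\\
$P_d,\ T_d,\ n_d$ & Required numbers of parameters, steps and samples\\
$S_k,\ S$ & Block exponent and cost exponent\\
\bottomrule
\end{tabular}
\end{table}

Let $(X_t)$ be a stationary process with values in $Q$. Put $h_k=-\E\log p_k$ and $J_k=\E|\nabla\log p_k|^2$.

\begin{assumption}\label{ass}
For every $k$, the sequence of consecutive disjoint blocks of length $k$ is ergodic, and $p_k$ is positive and $C^1$ on $Q^k$. Moreover, $J_k=O(k)$.
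\end{assumption}

This assumption is in force throughout. It covers independent inputs and finite-order Markov chains with positive $C^1$ densities. It also covers any weakly mixing signal on a compact space, observed through a memoryless sensor with a positive $C^1$ density. In that case each partial derivative of $\log p_k$ is a conditional mean of the bounded score of the sensor. No mixing rate is required.

The limits $h=\lim h_k/k$ and $J=\lim J_k/k$ exist and are finite (Appendix~\ref{app:prelim}). We write
\begin{equation}
\vartheta_k=h_k/k-h,\qquad \iota_k=J-J_k/k.
\end{equation}
Both are nonnegative and tend to zero. Both vanish for independent inputs.

\subsection{Lipschitz constant reduction}

Let $\F_d(L,B)$ be the class of functions $f:Q^d\to[-B,B]$ such that
\begin{equation}
|f(s)-f(s')|\le L\sqrt d\,|s-s'|\qquad\text{for all }s,s'.
\end{equation}
Thus $L$ bounds the root mean square sensitivity of $f$ per time step. Following \citet{liang}, we suppose that $g\in\F_d(L_g,B_g)$ and $r\in\F_d(L_r,B_r)$, with $L_r<L_g$ and $B_r\le B_g$. A pure NN has no access to $f^{\rm Phy}$ and must handle the first class. PERL subtracts $f^{\rm Phy}$ and must handle the second.

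\subsection{Training error bound}

A label at $s$ equals $f(s)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$ fixed. The input law is known. A predictor $\hat f$ has \emph{accuracy} $\varepsilon$ if $\E\|\hat f-f\|_{\mu_d}^2\le\varepsilon^2$.

\begin{definition}
The costs of $\F_d(L,B)$ are the least positive integers with the following properties.
\begin{itemize}
\item $P_d$: every $f$ in the class is approximated to accuracy $\varepsilon$ by a feedforward ReLU network with at most $P_d$ nonzero real parameters and depth at most $e^{\sqrt d}$.
\item $T_d$: some algorithm that reads at most $e^{\sqrt d}$ new labels per step reaches accuracy $\varepsilon$ for every $f$ in $T_d$ steps.
\item $n_d$: some algorithm reaches accuracy $\varepsilon$ for every $f$ using $n_d$ labels.
\end{itemize}
\end{definition}

The upper bounds use independent training windows from $\mu_d$. The lower bounds also allow the algorithm to choose its inputs adaptively. Weights may be arbitrarily large, and old labels may be reused freely.

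\subsection{The cost exponent}

For a map $F:Q^k\to\R^M$ with $\E|F|^2=1$ under $\mu_k$, define its covariance, entropy and energy by
\begin{equation}
\rho(F)=\E[FF^\top],\qquad H(F)=-\tr\bigl(\rho(F)\log\rho(F)\bigr),\qquad \En(F)=\E|\nabla F|^2.
\end{equation}

\begin{definition}
For $\lambda\ge0$, let
\begin{equation}
S_k(\lambda)=\frac1k\sup\bigl\{H(F):\ M\ge1,\ F\text{ smooth},\ |F(x)|=1\text{ for all }x,\ \En(F)\le k\lambda\bigr\}.
\end{equation}
\end{definition}

The number $e^{H(F)}$ is an effective count of the features in $F$. The constraint $|F|=1$ prevents those features from concentrating on rare inputs.

Finally, for $b>1$ let $\kappa(b)\in(0,1)$ be the solution of $\E\min(Z^2/\kappa,b^2)=1$, where $Z\sim N(0,1)$. Then $\kappa(b)\to1$ as $b\to\infty$, and $\kappa(4)>0.9998$.

\section{Theoretical Proof of the Cost Exponent}\label{sec:theory}

\begin{theorem}\label{thm:S}
For every $\lambda>0$, the limit $S(\lambda)=\lim_{k\to\infty}S_k(\lambda)$ exists and is finite. The function $S$ is concave and strictly increasing, and $S(c\lambda)\ge cS(\lambda)$ for $0<c\le1$. For independent inputs, $S=S_1$.
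\end{theorem}

Fix $L>0$ and $B>\varepsilon>0$. We will show that each cost $C_d\in\{P_d,T_d,n_d\}$ satisfies
\begin{equation}\label{eq:main}
S\!\left(\kappa(B/\varepsilon)\frac{L^2}{\varepsilon^2}\right)
\le\liminf_{d\to\infty}\frac{\log C_d}{d}
\le\limsup_{d\to\infty}\frac{\log C_d}{d}
\le S\!\left(\frac{L^2}{\varepsilon^2}\right).
\end{equation}
By Theorem~\ref{thm:S}, the ratio of the two ends is at least $\kappa(B/\varepsilon)$. The costs increase with $B$, so a diagonal argument gives
\begin{equation}\label{eq:exact}
C_d=\exp\bigl\{d\,S(L^2/\varepsilon^2)+o(d)\bigr\}
\end{equation}
whenever $B=B_d$ tends to infinity slowly enough.

The proofs rest on three lemmas. For a bounded function $V$ on $Q^k$, let $\ell_1(V)\le\ell_2(V)\le\cdots$ be the eigenvalues, in $L^2(\mu_k)$, of the form $\E[|\nabla\varphi|^2+V\varphi^2]$ with domain $H^1(Q^k)$. The first lemma is proved in Appendix~\ref{app:dual}.

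\begin{lemma}[Duality]\label{lem:dual}
For every $k$ and $\lambda>0$,
\begin{equation}
S_k(\lambda)=\inf\Bigl\{\beta\lambda+\frac1k\log\sum_j e^{-\beta\ell_j(V)}:\ \beta>0,\ V\text{ bounded},\ \E V=0\Bigr\}.
\end{equation}
\end{lemma}

The second lemma builds a network from a nearly optimal potential $V$ (Appendix~\ref{app:upper}).

\begin{lemma}[Features]\label{lem:upper}
Fix $L,B,\lambda>0$ and $\varepsilon_0>L/\sqrt\lambda$. There is $\iota_0>0$ such that the following holds for every $k$ with $\iota_k\le\iota_0$, every $\zeta>0$ and all large $d$. There exist an integer $N\le e^{d(S_k(\lambda)+\zeta)}$, a set $\G\subset Q^d$, and a ReLU network $\Psi:Q^d\to\R^N$ with $N\poly(d)$ parameters and depth $\poly(d)$, such that $\E[\one_\G|\Psi|^2]\le9N$. For every Lipschitz $f$ with $|f|\le B$ and $\E|\nabla f|^2\le L^2d$, some $\theta^*$ with $|\theta^*|\le B$ satisfies
\begin{equation}\label{eq:features}
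\E\bigl[\one_\G(\langle\theta^*,\Psi\rangle-f)^2\bigr]+4B^2\mu_d(\G^c)\le\varepsilon_0^2.
\end{equation}
\end{lemma}

The third lemma builds hard targets from a nearly optimal feature map $F$ (Appendix~\ref{app:lower}). Below, $I$ denotes mutual information.

\begin{lemma}[Hard targets]\label{lem:lower}
Fix $k$, $0<\lambda<\kappa(B/\varepsilon)L^2/\varepsilon^2$ and $0<R<S_k(\lambda)-\vartheta_k$. There is $\varepsilon_1>\varepsilon$ with the following property. For all large $d$, there are a standard Gaussian vector $\xi$ and a random target $f_\xi\in\F_d(L,B)$ such that every random $\hat f\in L^2(\mu_d)$ with $I(\xi;\hat f)\le e^{dR}$ satisfies $\E\|\hat f-f_\xi\|_{\mu_d}^2\ge\varepsilon_1^2$.
\end{lemma}

Theorem~\ref{thm:S} and the remaining results of this section are deduced in Appendix~\ref{app:thms}.

\subsection{The number of parameters}

\begin{theorem}\label{thm:P}
The parameter count $P_d$ satisfies \eqref{eq:main}. The upper bound is attained at depth $\poly(d)$, with only one linear layer depending on the target.
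\end{theorem}

The lower bound allows the architecture and every weight to depend on the target. That freedom therefore does not improve the exponent in \eqref{eq:exact}.

\subsection{Convergence rate}

Let $\clip$ denote projection onto $[-B,B]$, and put $f_\theta=\clip\langle\theta,\Psi\rangle$. This is a ReLU network. Starting from $\theta_1=0$, train it on one fresh example $(s_t,y_t)$ per step:
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta\,\one_\G(s_t)\bigl(f_{\theta_t}(s_t)-y_t\bigr)\Psi(s_t).
\end{equation}
This is SGD on a convex surrogate of the squared loss, as in \citet{kakade}. It skips the small set of windows outside $\G$.

\begin{theorem}\label{thm:T}
For any $\varepsilon_0,\zeta>0$ and all large $d$, one can choose $\Psi$ and $\G$ with $N\le e^{d(S(L^2/\varepsilon_0^2)+\zeta)}$ so that, for every $f\in\F_d(L,B)$, $\eta>0$ and $T\ge1$,
\begin{equation}\label{eq:rate}
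\frac1T\sum_{t=1}^T\E\|f_{\theta_t}-f\|_{\mu_d}^2\le\varepsilon_0^2+\frac{B^2}{\eta T}+9\eta(4B^2+\sigma^2)N.
\end{equation}
The step count $T_d$ satisfies \eqref{eq:main}.
\end{theorem}

With the best step size, the last two terms of \eqref{eq:rate} are $O(\sqrt{N/T})$. The input Lipschitz constant thus sets the time scale of training through $N$.

\subsection{Error bound}

\begin{theorem}\label{thm:n}
The sample size $n_d$ satisfies \eqref{eq:main}, both for independent training windows and for adaptively chosen inputs.
\end{theorem}

We can now compare PERL with a pure NN. Let $C_d^{\rm NN}$ and $C_d^{\rm PERL}$ denote any one of the three costs for $\F_d(L_g,B_g)$ and $\F_d(L_r,B_r)$, respectively.

\begin{proposition}\label{prop:perl}
Let $L_r<L_g$ and $\varepsilon<B_r\le B_g$. Then
\begin{equation}
\liminf_{d\to\infty}\frac1d\log\frac{C_d^{\rm NN}}{C_d^{\rm PERL}}\ge S\!\left(\kappa(B_g/\varepsilon)\frac{L_g^2}{\varepsilon^2}\right)-S\!\left(\frac{L_r^2}{\varepsilon^2}\right),
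\end{equation}
which is positive whenever $L_r^2<\kappa(B_g/\varepsilon)L_g^2$. As $B_r\to\infty$, the lower and upper limits both tend to
\begin{equation}\label{eq:gain}
\Delta=S(L_g^2/\varepsilon^2)-S(L_r^2/\varepsilon^2),\qquad 0<\Delta\le\Bigl(1-\frac{L_r^2}{L_g^2}\Bigr)S(L_g^2/\varepsilon^2).
\end{equation}
\end{proposition}

For instance, if $B_g\ge4\varepsilon$, a reduction of the Lipschitz constant by $0.1\%$ already gives an exponential saving. The upper bounds use only the hypotheses of Lemma~\ref{lem:upper}. It is therefore enough that $\E|\nabla r|^2\le L_r^2d$, and the residual may remain steep on rare inputs.

\section{Evaluation of the Exponent}\label{sec:eval}

The exponent has a closed form at both ends of the accuracy range (Appendix~\ref{app:eval}).

\begin{proposition}\label{prop:eval}
(i) For every $\lambda>0$,
\begin{equation}\label{eq:high}
S(\lambda)\ge h+\frac q2\log\frac{e\lambda}{2\pi q},
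\end{equation}
and the difference between the two sides tends to zero as $\lambda\to\infty$.

(ii) For independent inputs, let $\gamma=\ell_2(0)$ be the spectral gap of $\mu_1$. Then $S(\lambda)\sim(\lambda/\gamma)\log(1/\lambda)$ as $\lambda\to0$.
\end{proposition}

At high accuracy, the input process enters only through its entropy rate, and the saving per time step tends to $(L_g/L_r)^q$. At low accuracy with independent inputs, the bound in \eqref{eq:gain} is asymptotically attained. On the exponential scale, the cost of PERL is then the cost of the pure NN raised to the power $(L_r/L_g)^2$.

\subsection{Example}

Take independent uniform inputs on $[0,1]$, so that $\ell_{j+1}(0)=\pi^2j^2$. Lemma~\ref{lem:dual} with $V=0$ and $\beta=1/(2\lambda)$, together with \eqref{eq:high}, gives
\begin{equation}
\sqrt{\frac{e}{2\pi}}\,\frac L\varepsilon\le e^{S(L^2/\varepsilon^2)}\le\sqrt{\frac{e}{2\pi}}\,\frac L\varepsilon+\sqrt e .
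\end{equation}
Table~\ref{tab:example} evaluates these bounds for the constants $L_g=\sqrt2$ and $L_r=1$ used by \citet{liang}.

\begin{table}[ht]
\centering
\caption{Growth factor $e^S$ of the cost per time step of the window.}\label{tab:example}
\begin{tabular}{cccc}
\toprule
$\varepsilon$ & Pure NN, at least & PERL, at most & Saving $e^\Delta$, at least\\
\midrule
$0.1$ & $9.30$ & $8.23$ & $1.13$\\
$0.01$ & $93.0$ & $67.5$ & $1.37$\\
$0.001$ & $930.1$ & $659.4$ & $1.41$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{conclusion}

The three advantages proposed for PERL hold as exponential separations with a common rate.
\begin{itemize}
\item \textbf{Parameters.} The smallest adequate ReLU network has size exponent $S(L^2/\varepsilon^2)$.
\item \textbf{Convergence.} SGD attains this exponent, and no method with subexponential batches improves it.
\item \textbf{Samples.} The same exponent governs every estimator, even with adaptive data collection.
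\end{itemize}

These statements are asymptotic in the window length and are worst cases over Lipschitz classes. They do not say that PERL helps on every individual target, and they do not count the cost of the physics model. The frozen layers of our network are designed from the input law. Three questions remain: the exact exponent at a fixed ratio $B/\varepsilon$, the exponent for two-layer networks, and adaptation to an unknown input law.

\appendix

\section{Preliminaries}\label{app:prelim}

In the proofs of the lemmas, $k$ is fixed and $D=kq$. Constants and the degrees of polynomials in $d$ may depend on all fixed quantities, but not on $d$ or on the target. We write $\mu=\mu_d$.

\paragraph{Blocks.}
Split the window into $m=\lfloor d/k\rfloor$ blocks of length $k$ and at most one shorter block. Write $x_b$ for the coordinates in block $b$. Let $\pi$ be the product of the block marginals, and put
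\[
a=(d\mu/d\pi)^{1/2}.
\]
Then $a$ is positive and $C^1$, and $\|fa\|_\pi=\|f\|_\mu$.

Differentiation under the integral shows that the score of a block marginal is $\E[\nabla_b\log p_d\mid x_b]$. Hence, for any partition into consecutive blocks,
\[
4\,\E_\mu|\nabla\log a|^2=J_d-\sum_bJ_{|b|}.
\]
In particular $J_k$ is superadditive, as in \citet{carlen}, so $J=\sup_kJ_k/k<\infty$. The sequence $h_k$ is subadditive. The dimension-free logarithmic Sobolev inequality on the cube gives $-h_k\le CJ_k$, so $h=\inf_kh_k/k$ is finite.

For a stationary ergodic process with densities and finite entropy rate, $d^{-1}\log p_d\to-h$ almost surely \citep{barron}. Applying the ergodic theorem to the blocks as well, we obtain
\begin{equation}\label{eq:blocks}
\frac1d\E_\mu|\nabla\log a|^2\to\frac{\iota_k}4,\qquad \frac1d\log a^2\to\vartheta_k\quad\text{in $\mu$-probability}.
\end{equation}

\paragraph{Entropy.}
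Let $F\in H^1(Q^k;\R^M)$ with $\E|F|^2=1$, and let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $\rho(F)$, padded with zeros. They are also the eigenvalues of $K_F=\sum_iF_i\otimes F_i$ on $L^2(\mu_k)$.

For $F=(\sqrt t\,F',\sqrt{1-t}\,F'')$, each of $|F|^2$, $\En(F)$ and $K_F$ is the corresponding convex combination. Von Neumann entropy is concave, so
\begin{equation}\label{eq:concave}
H(F)\ge tH(F')+(1-t)H(F'').
\end{equation}

Since $p_k$ is bounded above and below, comparison with the Neumann Laplacian gives $\ell_j(V)\ge cj^{2/D}-C$. Ky Fan's minimum principle gives
\begin{equation}\label{eq:kyfan}
\sum_j\rho_j\ell_j(V)\le\En(F)+\E[V|F|^2].
\end{equation}
Thus $\sum_j\rho_jj^{2/D}\le C(1+\En(F))$. Also $-\rho_j\log\rho_j\le2\rho_j\log j+j^{-2}$. It follows that on any set of bounded energy, $H(F)$ is bounded and the tails of its defining series are uniformly small.

By this and \eqref{eq:concave}, $S_k$ is finite, concave and nondecreasing, with $S_k(0)=0$. In particular,
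\begin{equation}\label{eq:scale}
S_k(c\lambda)\le cS_k(\lambda)\qquad(c\ge1).
\end{equation}

The numbers $\sqrt{\rho_j}$ are the singular values of $z\mapsto\langle z,F(\cdot)\rangle$, so each is $1$-Lipschitz in $F\in L^2(\mu_k)$. Truncating the entropy series therefore gives the following stability bound. If $\En(F)$ stays bounded, $\E|F'|^2=1$ and $\|F-F'\|_{\mu_k}\le t$, then
\begin{equation}\label{eq:stable}
H(F')\ge H(F)-o_{t\to0}(1),
\end{equation}
uniformly in $M$.

\paragraph{Local shifts.}
For $z\in Q^k$ and $0<t\le1/2$, put $F_{t,z}(x)=F((1-t)x+tz)$. A change of variables gives the first bound below, because $\log p_k$ is Lipschitz. Integration of $\nabla F$ along segments gives the second:
\begin{equation}\label{eq:shift}
\En(F_{t,z})\le(1+Ct)\En(F),\qquad \|F_{t,z}-F\|_{\mu_k}^2\le Ct^2\En(F).
\end{equation}

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

If $|F|=1$, $\En(F)\le k\lambda$ and $\E V=0$, then Gibbs' inequality and \eqref{eq:kyfan} give
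\[
H(F)\le\beta\sum_j\rho_j\ell_j(V)+\log\sum_je^{-\beta\ell_j(V)}\le\beta k\lambda+\log\sum_je^{-\beta\ell_j(V)}.
\]
This proves one inequality.

For the other, fix $\zeta>0$ and put $H_0=k(S_k(\lambda)+\zeta)$. By \eqref{eq:concave}, the set
\[
\mathcal C=\bigl\{(|F|^2,e,w):\ F\text{ polynomial},\ \E|F|^2=1,\ e\ge\En(F),\ w\le H(F)\bigr\}
\]
is convex in $L^1(\mu_k)\times\R^2$. We claim that $(1,k\lambda,H_0)$ is not in its closure.

Suppose it is. Then there are polynomial maps $F_n$ with $|F_n|^2\to1$ in $L^1$, $\limsup\En(F_n)\le k\lambda$ and $\liminf H(F_n)\ge H_0$. Fix a small $t>0$, and let $\widetilde F_n(x)$ be the function
\[
z\mapsto F_n((1-t)x+tz),
\]
viewed as an element of $L^2(Q^k,dz;\R^{M_n})$. Since $F_n$ is polynomial, $\widetilde F_n$ is a polynomial map into a finite-dimensional subspace. The number $|\widetilde F_n(x)|^2$ is the average of $|F_n|^2$ over a cube of side $t$, so it tends to $1$ uniformly in $x$.

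Hence $F_n'=\widetilde F_n/|\widetilde F_n|$ is a smooth unit-norm map for large $n$, and $|\nabla F_n'|\le|\nabla\widetilde F_n|/|\widetilde F_n|$. Regard $F_n(x)$ as a constant function of $z$. By \eqref{eq:shift}, for large $n$,
\[
\En(F_n')\le(1+Ct)k\lambda,\qquad\|F_n'-F_n\|_{\mu_k}\le Ct.
\]
Now \eqref{eq:stable} and \eqref{eq:scale} give $H_0-o_{t\to0}(1)\le(1+Ct)kS_k(\lambda)$. This is false for small $t$, which proves the claim.

By the Hahn--Banach theorem, there are reals $\alpha,\beta$ and a bounded $W$ such that
\[
\sup_{(u,e,w)\in\mathcal C}\bigl\{\alpha w-\beta e-\E[Wu]\bigr\}<\alpha H_0-\beta k\lambda-\E W.
\]
Since $e$ can be increased and $w$ decreased freely, $\alpha,\beta\ge0$. The point $(1,0,0)\in\mathcal C$ shows that $\alpha>0$, so we take $\alpha=1$. Since $\E u=1$ on $\mathcal C$, we may assume $\E W=0$. The entropy is unbounded on $\mathcal C$, so $\beta>0$. With $V=W/\beta$,
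\[
H(F)-\beta\bigl(\En(F)+\E[V|F|^2]\bigr)\le H_0-\beta k\lambda .
\]
By density, this holds for all $F\in H^1(Q^k;\R^M)$ with $\E|F|^2=1$.

Take $F=(\sqrt{\rho_j}\,\varphi_j)_{j\le M}$, where the $\varphi_j$ are orthonormal eigenfunctions and $\rho_j\propto e^{-\beta\ell_j(V)}$. The left side becomes $\log\sum_{j\le M}e^{-\beta\ell_j(V)}$. Let $M\to\infty$ and then $\zeta\to0$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Choose $\delta\in(0,1/2)$ so small that
\begin{equation}\label{eq:delta}
\Bigl(\frac{L/\sqrt\lambda+2B\delta^2}{1-\delta}\Bigr)^2+4B^2\delta^2<\varepsilon_0^2,
\end{equation}
and put $\iota_0=4\lambda\delta^4$. Given $k$ and $\zeta$, choose $\beta,V$ within $\zeta/2$ of the infimum in Lemma~\ref{lem:dual}.

\paragraph{Step 1: the subspace.}
On each full block, use the eigenvalues $\ell_j=\ell_j(V)$ and their orthonormal eigenfunctions $\varphi_j$. On the shorter block, use its own eigensystem with potential zero. The products $\varphi_\alpha(x)=\prod_b\varphi_{\alpha_b}(x_b)$ form an orthonormal basis of $L^2(\pi)$. Put $\overline V=d^{-1}\sum_{b\le m}V(x_b)$. For $u=\sum_\alpha u_\alpha\varphi_\alpha\in H^1(Q^d)$,
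\begin{equation}\label{eq:form}
\|\nabla u\|_\pi^2+d\langle u,\overline Vu\rangle_\pi=\sum_\alpha u_\alpha^2\sum_b\ell_{\alpha_b}.
\end{equation}

Let $\tau=(\log d)^2$ and $\bar\ell_j=\min(\ell_j,\tau)$. Define
\[
e(\alpha)=\frac1d\sum_b\bar\ell_{\alpha_b},\qquad \A=\{\alpha:\ e(\alpha)\le\lambda,\ \ell_{\alpha_b}\le d^2\text{ for all }b\},\qquad N=|\A|.
\]
Each block has at most $K=\poly(d)$ eigenvalues not exceeding $d^2$, and $Ke^{-\beta\tau}\to0$. Therefore, for large $d$,
\[
N\le Ce^{\beta\lambda d}\Bigl(\sum_je^{-\beta\ell_j}+Ke^{-\beta\tau}\Bigr)^m\le e^{d(S_k(\lambda)+\zeta)}.
\]
Let $\Pi$ be the orthogonal projection of $L^2(\pi)$ onto the span of $\{\varphi_\alpha:\alpha\in\A\}$.

\paragraph{Step 2: the projection error.}
We claim that, uniformly over $\psi\in H^1(Q^d)$ with $|\psi|\le Ca$ and $\|\nabla\psi\|_\pi^2\le Cd$,
\begin{equation}\label{eq:proj}
\|\psi-\Pi\psi\|_\pi^2\le\frac{\|\nabla\psi\|_\pi^2}{\lambda d}+o(1).
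\end{equation}
Markov's inequality does not give this, because the eigenvalues in \eqref{eq:form} can be negative and of order $d$. We first isolate the high-frequency part of $\psi$.

Fix $0<\lambda_1<\lambda$ and a Lipschitz function $\chi:\R\to[0,1]$ that is $0$ below $\lambda_1$ and $1$ above $\lambda$. Define diagonal contractions by
\[
Y\varphi_\alpha=\chi(e(\alpha))\varphi_\alpha,\qquad Y_b\varphi_\alpha=\chi\Bigl(e(\alpha)+\frac{\tau-\bar\ell_{\alpha_b}}d\Bigr)\varphi_\alpha .
\]
The multiplier of $Y_b$ does not depend on $\alpha_b$. Thus $Y_b$ acts only on the other blocks, and it commutes with $\nabla_b$ and with $V(x_b)$.

The multiplier of $Y-Y_b$ is $O(\tau/d)$, and it vanishes unless $\ell_{\alpha_b}<\tau$. On the span of those basis functions, $\nabla_b$ has norm at most $(\tau+\|V\|_\infty)^{1/2}$. Hence
\[
\|\nabla_bY\psi\|_\pi\le\|Y_b\nabla_b\psi\|_\pi+\|\nabla_b(Y-Y_b)\psi\|_\pi\le\|\nabla_b\psi\|_\pi+C\tau^{3/2}/d.
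\]
Taking the Euclidean norm over the blocks gives $\|\nabla Y\psi\|_\pi\le\|\nabla\psi\|_\pi+o(1)$.

Similarly, the commutator $[\overline V,Y]=d^{-1}\sum_{b\le m}[V(x_b),Y-Y_b]$ has norm $O(\tau/d)$. Since $\E V=0$, the mean ergodic theorem gives $\|\overline V\psi\|_\pi\le C\|\overline V\|_\mu\to0$. Therefore $\|\overline VY\psi\|_\pi=o(1)$.

Apply \eqref{eq:form} to $Y\psi$. Its coefficients are supported on indices with $\sum_b\ell_{\alpha_b}\ge\lambda_1d$, so
\[
\lambda_1\|Y\psi\|_\pi^2\le d^{-1}\|\nabla\psi\|_\pi^2+o(1).
\]
The squared coefficients of $\psi$ with $e(\alpha)>\lambda$ sum to at most $\|Y\psi\|_\pi^2$. Those with some $\ell_{\alpha_b}>d^2$ sum to $O(1/d)$, by \eqref{eq:form} and $\ell_j\ge-\|V\|_\infty$. Since $\lambda_1<\lambda$ was arbitrary, \eqref{eq:proj} follows.

Now take $\psi=fa$ and $\psi=a$. We have $\|\nabla(fa)\|_\pi\le L\sqrt d+B\|\nabla\log a\|_\mu$. By \eqref{eq:blocks} and $\iota_k\le\iota_0$,
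\begin{equation}\label{eq:two}
\|fa-\Pi(fa)\|_\pi\le L/\sqrt\lambda+B\delta^2+o(1),\qquad\|a-\Pi a\|_\pi\le\delta^2+o(1).
\end{equation}

\paragraph{Step 3: block networks.}
We use two facts from \citet{yarotsky}. On a cube of fixed dimension, a function whose supremum and Lipschitz constant are at most $M$ has a ReLU approximation with uniform error $t$ and size polynomial in $M/t$. The product of two numbers in $[-M,M]$ has a ReLU approximation with error $t$ and size $O(\log(M/t))$. Here $M\ge2$ and $t<1$.

If $\ell_j\le d^2$, then $\varphi_j$ has $H^1$ norm $O(d)$. Its local average $\int_{Q^k}\varphi_j((1-t)x+tz)\,dz$ is within $Ctd$ of it in $L^2$, by \eqref{eq:shift}. By Cauchy--Schwarz, this average has supremum and Lipschitz constant at most $Cdt^{-D/2}$. Taking $t$ to be a small inverse power of $d$, we obtain ReLU networks $\widetilde\varphi_j$ of size and supremum $\poly(d)$, each within $1/(Kd^2)$ of $\varphi_j$ in $L^2$.

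Let $\widetilde\varphi_\alpha$ be the corresponding products, and write $\widetilde\varphi=(\widetilde\varphi_\alpha)_{\alpha\in\A}$. On one block, the map from coefficients to functions changes by at most $d^{-2}$ in operator norm. The tensor product therefore changes by at most $(1+d^{-2})^{m+1}-1=o(1)$. In particular, $\E_\pi|\widetilde\varphi|^2\le2N$.

Let $\theta^*$ and $\theta^0$ be the coefficient vectors of $\Pi(fa)$ and $\Pi a$. Then $|\theta^*|\le B$ and $|\theta^0|\le1$. The bounds \eqref{eq:two} remain true with the two projections replaced by
\[
u=\langle\theta^*,\widetilde\varphi\rangle,\qquad v=\langle\theta^0,\widetilde\varphi\rangle.
\]

\paragraph{Step 4: dividing by $a$.}
The function $a$ need not have a small network, so we divide by $v$ instead. Define
\[
\Psi^0=\frac{\widetilde\varphi}{\max(v,1/d)},\qquad\G=\{|v-a|\le\delta a,\ a\ge2/d\}.
\]
Neither depends on $f$. Chebyshev's inequality gives
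\[
\mu(\G^c)\le\delta^{-2}\|v-a\|_\pi^2+4/d^2\le\delta^2+o(1).
\]
On $\G$ we have $v\ge(1-\delta)a\ge1/d$. Hence $\E_\mu[\one_\G|\Psi^0|^2]\le4\E_\pi|\widetilde\varphi|^2\le8N$, and
\[
\bigl\|\one_\G(\langle\theta^*,\Psi^0\rangle-f)\bigr\|_\mu\le\frac{\|u-fa\|_\pi+B\|a-v\|_\pi}{1-\delta}\le\frac{L/\sqrt\lambda+2B\delta^2}{1-\delta}+o(1).
\]
By \eqref{eq:delta}, $\Psi^0$ satisfies \eqref{eq:features} with a fixed positive margin.

It remains to compute $\Psi^0$. The products use $O(Nd)$ multiplications, and $v$ is computed once. The denominator $w$ lies in $[1/d,M]$ with $M=e^{d^2}$. Its reciprocal is
\[
w^{-1}=M^{-1}\prod_{i\ge0}\bigl(1+(1-w/M)^{2^i}\bigr),
\]
and $O(d^2)$ factors give error below $e^{-d^3}$. All intermediate values and all factors of error amplification are at most $e^{\poly(d)}$. Replacing each multiplication by a ReLU network of size $\poly(d)$ thus gives $\Psi$ with $|\Psi-\Psi^0|\le1/d$ everywhere. It has the stated size and depth and satisfies both required bounds for large $d$. \hfill$\square$

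\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

By the definition of $\kappa$, we can choose $c>0$ and $L'$ with
\[
c\sqrt\lambda<L'<L,\qquad v_0:=\E\min(c^2Z^2,B^2)>\varepsilon^2.
\]
Choose a smooth unit-norm map $F$ and $\zeta>0$ with $\En(F)\le k\lambda$ and $H(F)/k-\vartheta_k-2\zeta>R$. After a rotation and the removal of zero coordinates, $\rho(F)$ is diagonal with positive entries $\rho_j$. Define
\[
\Phi(x)=F(x_1)\otimes\cdots\otimes F(x_m),\qquad G(x)=\langle\xi,\Phi(x)\rangle,
\]
where $x_1,\dots,x_m$ are the full blocks and $\xi$ is standard Gaussian. For each $x$, $G(x)\sim N(0,1)$. Hence $\E\|\clip(cG)\|_\mu^2=v_0$.

\paragraph{Step 1: a Lipschitz target close to $\clip(cG)$.}
Since $|F|=1$, every first derivative of $F$ is orthogonal to $F$. The covariance of $\nabla G(x)$ is therefore block diagonal. Its blocks are bounded and have traces $|\nabla F(x_b)|^2$. Given $x$, the variable $|\nabla G(x)|^2$ thus has mean $\sum_b|\nabla F(x_b)|^2$ and variance $O(d)$. For $X\sim\mu$ independent of $\xi$, the ergodic theorem gives
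\begin{equation}\label{eq:grad}
|\nabla G(X)|^2/d\to\En(F)/k\le\lambda\quad\text{in probability}.
\end{equation}

Next, let $u$ be a unit vector and expand $\partial_u^2\Phi$. The terms with both derivatives in one block have total norm at most $C\sum_b|u_b|^2\le C$. The terms belonging to distinct unordered pairs $\{b,b'\}$ are mutually orthogonal, and each has norm at most $C|u_b||u_{b'}|$. So $|\partial_u^2\Phi(x)|\le C$.

The map $(x,u)\mapsto\partial_u^2\Phi(x)$ is $\poly(d)$-Lipschitz. Its image therefore has diameter $O(1)$ and covering number at most $(\poly(d)/t)^{2qd}$ at scale $t\le1$. Dudley's entropy bound gives
\[
\E\sup_x\|\nabla^2G(x)\|_{\rm op}\le C\sqrt{d\log d}.
\]
With probability tending to one, this supremum is at most $d^{3/4}$.

On that event, let $U=\{x:c|\nabla G(x)|\le L'\sqrt d\}$ and take $x,y\in U$. If $|x-y|\le2B/(L\sqrt d)$, Taylor's formula gives
\[
c|G(x)-G(y)|\le(L'\sqrt d+Cd^{1/4})|x-y|\le L\sqrt d\,|x-y|.
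\]
For more distant pairs, the clipped values differ by at most $2B\le L\sqrt d\,|x-y|$. Thus $\clip(cG)$ is $L\sqrt d$-Lipschitz on $U$. Set
\[
f_\xi(x)=\clip\Bigl(\min_{y\in U}\bigl\{\clip(cG(y))+L\sqrt d\,|x-y|\bigr\}\Bigr),
\]
and set $f_\xi=0$ if the event fails or $U$ is empty. Then $f_\xi\in\F_d(L,B)$, and on the event it equals $\clip(cG)$ on $U$. By \eqref{eq:grad},
\begin{equation}\label{eq:round}
\E\|f_\xi-\clip(cG)\|_\mu^2\to0.
\end{equation}

\paragraph{Step 2: the variance is spread over many directions.}
Given $X$, draw an index $\alpha$ with probability $\Phi_\alpha(X)^2$, and put $\rho_\alpha=\prod_b\rho_{\alpha_b}$. The variables $-\log\rho_{\alpha_b}$ are bounded and conditionally independent. Their conditional means are functions of the blocks with expectation $H(F)$. Hence $-d^{-1}\log\rho_\alpha\to H(F)/k$ in probability. Define
\[
\A'=\{\alpha:\rho_\alpha\le e^{-d(H(F)/k-\zeta)}\},\quad \mathcal T=\{a^2\le e^{d(\vartheta_k+\zeta)}\},\quad G'_\xi=\one_{\mathcal T}\sum_{\alpha\in\A'}\xi_\alpha\Phi_\alpha .
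\]
Using \eqref{eq:blocks},
\begin{equation}\label{eq:typical}
\E\|G-G'_\xi\|_\mu^2=\mathbb P(X\notin\mathcal T\text{ or }\alpha\notin\A')\to0.
\end{equation}

Under $\pi$, the functions $\Phi_\alpha$ are orthogonal with squared norms $\rho_\alpha$. So for every coefficient vector $z$,
\begin{equation}\label{eq:flat}
\|G'_z\|_\mu^2\le e^{d(\vartheta_k+\zeta)}\sum_{\alpha\in\A'}\rho_\alpha z_\alpha^2\le\frac{|z|^2}{N'},\qquad N'=e^{d(H(F)/k-\vartheta_k-2\zeta)}.
\end{equation}

\paragraph{Step 3: the information bound.}
Let $W_\xi=\clip(cG'_\xi)$. By \eqref{eq:round} and \eqref{eq:typical}, $\E\|W_\xi-f_\xi\|_\mu^2\to0$ and $\E\|W_\xi\|_\mu^2\to v_0$.

For fixed $u$ with $\|u\|_\mu\le1$, the function $\xi\mapsto\langle W_\xi,u\rangle_\mu$ is odd. By \eqref{eq:flat} it is $c/\sqrt{N'}$-Lipschitz. Gaussian concentration makes it centered and sub-Gaussian with variance proxy $c^2/N'$, so
\[
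\E\exp\Bigl(\frac{N'}{4c^2}\langle W_\xi,u\rangle_\mu^2\Bigr)\le\sqrt2 .
\]

Put $\hat u=\hat f/\|\hat f\|_\mu$, or $\hat u=0$ if $\hat f=0$. As in \citet{russo}, apply the Donsker--Varadhan inequality to the joint law of $(\xi,\hat u)$ and the product of its marginals. This gives
\[
\E\langle W_\xi,\hat u\rangle_\mu^2\le\frac{4c^2}{N'}\bigl(I(\xi;\hat f)+1\bigr)\le\frac{4c^2(e^{dR}+1)}{N'}\to0 .
\]
Finally, $\|W_\xi-\hat f\|_\mu^2\ge\|W_\xi\|_\mu^2-\langle W_\xi,\hat u\rangle_\mu^2$. By the triangle inequality, $\E\|f_\xi-\hat f\|_\mu^2\ge v_0-o(1)$, uniformly in $\hat f$. Any $\varepsilon_1\in(\varepsilon,\sqrt{v_0})$ works. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:S}--\ref{thm:n} and Proposition~\ref{prop:perl}}\label{app:thms}

\paragraph{Upper bounds.}
Let $\lambda'>L^2/\varepsilon^2$. Apply Lemma~\ref{lem:upper} with $\lambda'$, some $\varepsilon_0\in(L/\sqrt{\lambda'},\varepsilon)$, and any block length $k'$ with $\iota_{k'}\le\iota_0$. Clipping cannot increase the error, and it bounds the error by $2B$ outside $\G$. So $f_{\theta^*}$ has accuracy $\varepsilon_0$, and $P_d\le N\poly(d)$.

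For SGD, write $z_t=\langle\theta_t,\Psi\rangle$, $z^*=\langle\theta^*,\Psi\rangle$ and $w_t=\clip(z_t)-f$. Since $|f|\le B$, we have $w_t(z_t-f)\ge w_t^2$. Therefore
\[
2w_t(z_t-z^*)\ge2w_t^2+2w_t(f-z^*)\ge w_t^2-(z^*-f)^2.
\]
Expanding \eqref{eq:sgd} and using the independence of the fresh example gives
\[
\E|\theta_{t+1}-\theta^*|^2\le\E|\theta_t-\theta^*|^2-\eta\,\E\bigl[\one_\G\bigl(w_t^2-(z^*-f)^2\bigr)\bigr]+9\eta^2(4B^2+\sigma^2)N.
\]
Sum over $t$, add the error outside $\G$, and use \eqref{eq:features}. This proves \eqref{eq:rate}.

With the best $\eta$, a uniformly random iterate has accuracy $\varepsilon$ after $O(N)$ steps, each using one label. For each cost, we conclude that
\begin{equation}\label{eq:U}
\limsup_d d^{-1}\log C_d\le S_{k'}(\lambda').
\end{equation}

\paragraph{Lower bounds.}
Take $k,\lambda,R$ as in Lemma~\ref{lem:lower}. Given the past and the chosen input, a label has relative entropy at most $B^2/(2\sigma^2)$ with respect to pure noise. By the chain rule, an algorithm that uses $n$ labels has $I(\xi;\hat f)\le nB^2/(2\sigma^2)$. Lemma~\ref{lem:lower} then gives $n_d\ge2\sigma^2B^{-2}e^{dR}$. Also $T_d\ge n_de^{-\sqrt d}$, and the same argument applies to any subexponential batch size.

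For parameters we use two facts. A ReLU architecture with $W\ge2$ parameters and depth $\mathsf D$ has pseudo-dimension $O(W\mathsf D\log W)$ \citep{bhlm}. A class of $[-B,B]$-valued functions with pseudo-dimension at most $v\ge1$ has a $t$-cover in $L^2(\mu)$ of logarithmic size at most $C_{B,t}v$ \citep{haussler}.

After unused units are deleted, networks with $P$ nonzero parameters fall into $\exp(O(P\log(P+d)))$ architectures, each with $O(P)$ parameters. Clipping does not increase pseudo-dimension. For fixed $t<\varepsilon_1-\varepsilon$, the clipped networks therefore have a $t$-cover of logarithmic size at most $CPe^{\sqrt d}\log(P+d)$.

Take $P=P_d$, and let $\hat f$ be a member of this cover nearest to $f_\xi$. Then $\|\hat f-f_\xi\|_\mu\le\varepsilon+t<\varepsilon_1$, while $I(\xi;\hat f)$ is at most the logarithmic size of the cover. By Lemma~\ref{lem:lower}, $CP_de^{\sqrt d}\log(P_d+d)>e^{dR}$.

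Letting $R$ increase, we obtain for each cost and every $k$
\begin{equation}\label{eq:L}
\liminf_d d^{-1}\log C_d\ge S_k(\lambda)-\vartheta_k.
\end{equation}
If the right side is not positive, this holds trivially.

\paragraph{Existence of the exponent.}
Given $0<\lambda<\lambda'$, choose $L,\varepsilon$ with $\lambda<L^2/\varepsilon^2<\lambda'$. Then choose $B$ so large that $\lambda<\kappa(B/\varepsilon)L^2/\varepsilon^2$. By \eqref{eq:U}, \eqref{eq:L} and \eqref{eq:scale},
\begin{equation}\label{eq:sandwich}
S_k(\lambda)-\vartheta_k\le S_{k'}(\lambda')\le(\lambda'/\lambda)S_{k'}(\lambda)
\end{equation}
for all $k$ and all $k'$ with $\iota_{k'}\le\iota_0$. Thus $\limsup_kS_k(\lambda)$ is finite and at most $(\lambda'/\lambda)\liminf_kS_k(\lambda)$. Letting $\lambda'\downarrow\lambda$ proves that the limit exists.

For independent inputs, \eqref{eq:sandwich} holds for all $k,k'$ with $\vartheta_k=0$, so all the $S_k$ coincide. Concavity, monotonicity and \eqref{eq:scale} pass to the limit. The function $S$ is unbounded by \eqref{eq:high}, whose proof uses only the definition of $S_k$. A concave, nondecreasing and unbounded function is strictly increasing. This proves Theorem~\ref{thm:S}.

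Now let $k,k'\to\infty$ in \eqref{eq:U} and \eqref{eq:L}, and use the continuity of $S$ on $(0,\infty)$. This gives \eqref{eq:main} for all three costs. The bound on $N$ in Theorem~\ref{thm:T} follows by taking $\lambda$ slightly above $L^2/\varepsilon_0^2$ and $k$ large in Lemma~\ref{lem:upper}. Proposition~\ref{prop:perl} follows by subtracting the bounds \eqref{eq:main} for the two classes and applying Theorem~\ref{thm:S}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:eval}}\label{app:eval}

\paragraph{The lower bound in (i).}
Let $\nu$ be the density of $N(0,(\lambda/q)I_D)$. Consider the Hilbert-valued map $F(x)=(\cos\omega\cdot x,\sin\omega\cdot x)_{\omega\sim\nu}$. It has norm one and energy $k\lambda$. Its operator $K_F$ has the same nonzero eigenvalues as
\[
\sqrt{p_k}\,(2\pi)^D\nu(-i\nabla)\sqrt{p_k}\quad\text{on }L^2(\R^D),
\]
where $p_k$ is extended by zero.

The Kato--Seiler--Simon inequality \citep[Theorem~4.1]{simon} bounds the Schatten $t$-norm of $u(x)v(-i\nabla)$ by $(2\pi)^{-D/t}\|u\|_{L^t}\|v\|_{L^t}$ for $t\ge2$. For $r>1$ it gives
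\[
\tr K_F^r\le(2\pi)^{D(r-1)}\int p_k^r\int\nu^r .
\]
Since $H(F)\ge-(r-1)^{-1}\log\tr K_F^r$, letting $r\downarrow1$ yields
\[
H(F)\ge h_k+\frac D2\log\frac{2\pi e\lambda}{q}-D\log(2\pi)=h_k+\frac D2\log\frac{e\lambda}{2\pi q}.
\]

To obtain finite-dimensional maps, replace $\omega$ by its conditional expectations on increasingly fine finite partitions. The energy does not increase, and the kernels converge uniformly, so each eigenvalue converges. Fatou's lemma gives $kS_k(\lambda)\ge H(F)$. Divide by $k$ and let $k\to\infty$.

\paragraph{The upper bound in (i).}
Let $F$ be admissible for $S_k(\lambda)$. Since $|F|=1$, the map $F\sqrt{p_k}$ has energy $\En(F)+J_k/4$ with respect to Lebesgue measure. Let $\Delta_N$ be the Neumann Laplacian on $Q^k$, and let $\mathsf k_\beta(x)$ be the diagonal of its heat kernel at time $\beta$.

For bounded $W$, the Golden--Thompson inequality \citep{simon} gives $\tr e^{\beta\Delta_N-W}\le\int\mathsf k_\beta e^{-W}$. The right side is $1$ for $W=\log(\mathsf k_\beta/p_k)$. The Gibbs argument at the start of Appendix~\ref{app:dual}, applied under Lebesgue measure, then gives
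\[
H(F)\le\beta(k\lambda+J_k/4)+h_k+\E\log\mathsf k_\beta .
\]

By the method of images,
\[
\mathsf k_\beta(x)=(4\pi\beta)^{-D/2}\prod_{i=1}^D\sum_{j\in\mathbb Z}\bigl(e^{-j^2/\beta}+e^{-(x_i-j)^2/\beta}\bigr).
\]
For $\beta\le1$, each sum lies between $1$ and an absolute constant. It tends to $1$ as $\beta\to0$ when $x_i\in(0,1)$. By stationarity and bounded convergence, $k^{-1}\E\log\mathsf k_\beta=-\frac q2\log(4\pi\beta)+o(1)$, where the error does not depend on $k$. Let $k\to\infty$ and take $\beta=q/(2\lambda)$.

\paragraph{Part (ii).}
Lemma~\ref{lem:dual} with $V=0$ and $\beta=\gamma^{-1}\log(1/\lambda)$ gives $S_1(\lambda)\le(\lambda/\gamma)\log(1/\lambda)+O(\lambda)$.

Conversely, take a smooth $\varphi$ with mean zero, variance one and energy $\gamma'$ arbitrarily close to $\gamma$. The map $F=(\cos t\varphi,\sin t\varphi)$ has energy $t^2\gamma'$. The smaller eigenvalue of $\rho(F)$ is $t^2(1+o(1))$ as $t\to0$, so $H(F)\sim t^2\log(1/t^2)$. Set $t^2=\lambda/\gamma'$ and let $\gamma'\downarrow\gamma$. \hfill$\square$

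\end{document}
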